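# Consistency Without Conservativeness: Stable and Exact Ambient Diffusion from Noisy and Linearly Corrupted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Daras, Dimakis and Daskalakis proved that ambient score matching plus a consistency loss recovers the optimal denoiser at every noise level from noisy data. Their theorem requires the learned score to be a gradient field, covers only exact minimizers, and leaves linear corruptions open. We address all three restrictions. For their objective and bounded data, every bounded measurable denoiser with excess loss $\varepsilon$ has error at most $\varepsilon^{1-O(1/\log\log(1/\varepsilon))}$ down to any fixed positive noise level. This bound needs no gradient structure, does not depend on the dimension, and is tight up to a factor of two in the correction to the exponent. We then show that a denoiser that is consistent across noise *covariances* is either a posterior mean or belongs to an explicit affine family. This gives an unconstrained objective for arbitrary data distributions and random linear measurements. Its unique minimizer is the optimal denoiser whenever the measurements identify the distribution.

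## 1 Introduction

Diffusion models need denoisers at all noise levels, but noisy training data supervise only the levels above their own. Daras, Dimakis and Daskalakis (2024), henceforth DDD, reach the lower levels with a consistency loss, which asks that predictions form a martingale along the model's own sampler. Their main theorem states that the resulting objective has the optimal denoiser as its unique minimizer.

The formal theorem minimizes only over conservative scores, meaning gradient fields. Standard architectures do not enforce this constraint. The theorem also gives no information when the loss is merely close to its minimum, although lowering the noise level is an ill-posed problem. Finally, DDD list linearly corrupted data as an open problem. We make three contributions.

i. We prove uniqueness for the DDD objective without conservativeness, for bounded data and bounded denoisers (Theorem 3.1) and for arbitrary data and Lipschitz denoisers (Proposition 3.2).

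ii. In the bounded case, we show that the error is almost linear in the excess loss, uniformly in the dimension. We also prove a nearly matching lower bound (Theorem 3.1).

iii. We classify the denoisers that are consistent across noise covariances (Theorem 3.4). From this we obtain an exact objective for linear corruptions, with no gradient, growth or moment assumption (Theorem 3.5).

## 2 Background and Related Work

Let $X_0\sim p_0$, a probability measure on $\mathbb R^d$. We index noise by its variance, so $X_t=X_0+\sqrt t\,Z$ has law $p_t$. Here and below $Z,\eta$ are independent standard Gaussian vectors. The data have noise level $t_n\in(0,T)$. The target is the posterior mean $h^*(x,t)=\mathbb E[X_0\mid X_t=x]$.

### 2.1 Background on the ambient objective

A denoiser $h$ drives the reverse-time sampler

$$dx_t=-\frac{h(x_t,t)-x_t}{t}\,dt+d\bar w_t. \tag{2.1}$$

Fix a window $\delta>0$. Draw $t\sim\mathcal U(t_n,T)$, $t'\sim\mathcal U(0,t)$ and $t''\sim\mathcal U((t'-\delta)_+,t')$. Start (2.1) from $X_t=X_{t_n}+\sqrt{t-t_n}\,\eta$. The DDD objective is

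$$J(h)=\mathbb E\Big|\big(1-\tfrac{t_n}{t}\big)h(X_t,t)+\tfrac{t_n}{t}X_t-X_{t_n}\Big|^2+\mathbb E\big|h(x_{t'},t')-\mathbb E[h(x_{t''},t'')\mid x_{t'}]\big|^2 .$$

By DDD's double application of Tweedie's formula, the first term is a finite constant plus

$$\mathbb E\big[(1-t_n/t)^2\,|h-h^*|^2(X_t,t)\big]. \tag{2.2}$$

This needs no moments of $p_0$, because $X_t-X_{t_n}$ is Gaussian. The second term vanishes at $h^*$. Hence the *excess loss* $\mathcal E(h)=J(h)-J(h^*)$ is the sum of (2.2) and the consistency term.

The formal main theorem of DDD says that $\mathcal E(h)=0$ implies $h=h^*$ under two constraints:

- **(A1)** $h(x,0)=x$.
- **(A2)** $(h(x,t)-x)/t$ is a gradient in $x$ for every $t$.

### 2.2 Prior work on uniqueness below the noise level

The uniqueness argument comes from Daras et al. (2023a). They remark, citing Lai et al. (2023), that conservativeness could be assumed at a single time.

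The closest later result is Theorem 3.1 of Kruse, Baldassari and Dokmanić (2026). Under boundedness and regularity assumptions, it removes the analogue of (A2) for Poisson, binomial, Gamma and negative-binomial noise. For Gaussian noise it still assumes that the predictions derive from a potential. These theorems all concern exact solutions.

Lu, Wu and Yu (2025) bound the difference between the characteristic functions of two distributions in terms of their noisy versions. That bound does not apply to a general network, which need not be the denoiser of any distribution.

### 2.3 Prior work on linearly corrupted data

Ambient Diffusion (Daras et al., 2023b) learns posterior means given corrupted inputs and samples approximately. Other approaches train adversarially (Bora et al., 2018) or alternate between reconstructing the dataset and refitting the model (Rozet et al., 2024; Hosseintabar et al., 2025; Modi et al., 2025).

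For objectives posed over *distributions*, identifiability is known to govern uniqueness (SFBD-OMNI, 2025, Proposition 1). We obtain the same criterion for a score matching and consistency objective posed over arbitrary continuous *vector fields*.

## 3 Method

### 3.1 Learning the Optimal Denoiser without a Gradient Constraint

We first keep $J$ unchanged and measure the error down to level $t_0$ by

$$\mathrm{Err}_{t_0}(h)=\int_{t_0}^T\mathbb E\,|h(X_t,t)-h^*(X_t,t)|^2\,dt .$$

**Theorem 3.1 (Main Theorem, noisy data).** *Fix $R,\delta>0$ and $0<t_0<t_n<T$, and write $\ell=\log(1/\varepsilon)$. The following hold as $\varepsilon\to0$, with $o(1)$ terms that depend only on $R,\delta,t_0,t_n,T$.*

*(a) In any dimension, let $|X_0|\le R$ almost surely. Every Borel function $h$ with $|h|\le R$ and $\mathcal E(h)\le\varepsilon$ satisfies*

$$\mathrm{Err}_{t_0}(h)\le\varepsilon\,(t_n/t_0)^{(2+o(1))\,\ell/\log\ell}=\varepsilon^{1-o(1)} .$$

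*In particular, $\mathcal E(h)=0$ implies $h=h^*$ almost everywhere on $\mathbb R^d\times(0,T]$.*

*(b) Let $p_0$ be uniform on $[-R,R]$. There is an $h$ with $|h|\le R$, $\mathcal E(h)\le\varepsilon$ and*

$$\mathrm{Err}_{t_0}(h)\ge\varepsilon\,(t_n/t_0)^{(1-o(1))\,\ell/\log\ell}.$$

*This $h$ is conservative and exactly consistent.*

Any network meets the boundedness hypothesis once its output is projected onto the ball of radius $R$. The bound also controls sampling. If $q_{t_0}$ is the law at time $t_0$ of (2.1) started from $p_T$, Girsanov's theorem gives $\mathrm{KL}(p_{t_0}\|q_{t_0})\le\mathrm{Err}_{t_0}(h)/(2t_0^2)$.

**Proof Overview.** We compare $h$ with its own expected prediction at a much smaller noise level. The consistency loss keeps the two close. The expected prediction solves a linear parabolic equation and has a dimension-free Lipschitz constant, however rough $h$ is. After multiplication by a likelihood ratio, its error solves a heat equation with a bounded potential and a small source. A weighted energy (Carleman) estimate then carries smallness across $t_n$.

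A related identity handles unbounded data.

**Proposition 3.2.** *Let $p_0$ be arbitrary. Let $h$ be continuous, and Lipschitz in $x$ uniformly for $t$ in compact subsets of $(0,T]$. If $\mathcal E(h)=0$, then $h=h^*$.*

### 3.2 Learning the Optimal Denoiser from Linear Measurements

We now observe pairs $(A,V)$ with $V=AX_0+\sqrt{t_n}\,Z$. The random matrix $A\in\mathbb R^{k\times d}$ is independent of $(X_0,Z)$, and $t_n=0$ is allowed.

A linear Gaussian observation has likelihood proportional to $e^{y\cdot x-x^\top Qx/2}$ for some vector $y$ and precision matrix $Q\succeq0$. Let $\mathcal M$ be the set of nonzero Borel measures $\mu$ with $\int e^{-c|x|^2}d\mu<\infty$ for all $c>0$. For $\mu\in\mathcal M$ define

$$F_\mu(y,Q)=\int e^{y\cdot x-x^\top Qx/2}\,\mu(dx),\qquad m_\mu=\nabla_y\log F_\mu\quad(Q\succ0).$$

Thus $m_\mu$ is the posterior mean under the prior $\mu$, and $h^*(x,t)=m_{p_0}(x/t,I/t)$.

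In this subsection a *denoiser* is any Borel map $m(y,Q)\in\mathbb R^d$, defined for $Q\succeq0$, that is continuous on $\{Q\succ0\}$. Given a starting point $(y,Q)$ and an increment $D\succ0$, its sampler is

$$Y_s=y+\int_0^sD\,m(Y_r,Q_r)\,dr+D^{1/2}B_s,\qquad Q_s=Q+sD,\quad 0\le s\le1, \tag{3.1}$$

where $B$ is a Brownian motion and the integral converges absolutely. Define the defect

$$c_m(y,Q,D)=\big|Q^{1/2}m(y,Q)-\mathbb E[Q^{1/2}m(Y_1,Q+D)]\big|^2 .$$

We set $c_m=\infty$ if (3.1) has no weak solution or the expectation does not exist. If a singular $Q$ admits several solutions, any measurable choice may be used.

**Definition 3.3 (Covariance consistency).** A denoiser is *covariance-consistent* if $c_m(y,Q,D)=0$ for Lebesgue-almost every $(y,Q,D)$ with $Q\succ0$ and $0\prec D\prec\delta I$.

**Theorem 3.4 (Rigidity).** *A denoiser $m$ is covariance-consistent if and only if one of the following holds on $\{Q\succ0\}$.*

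*(i) $m=m_\mu$ for some $\mu\in\mathcal M$.*

*(ii) Each $m(\cdot,Q)$ is affine with a non-symmetric Jacobian, and the affine space $\Gamma=\{(m(y,Q),\,y-Qm(y,Q)):y\in\mathbb R^d\}$ does not depend on $Q$.*

To build an objective, draw $t\sim\mathcal U(t_n,T)$ and set

$$V_t=V+\sqrt{t-t_n}\,\eta,\qquad(\hat y,\hat Q)=(A^\top V_t/t,\;A^\top A/t).$$

Draw $(y',Q')$ from any positive density on $\mathbb R^d\times\{Q\succ0\}$, which may depend on $m$. Draw $D$ independently and uniformly from $\{0\prec D\prec\delta I\}$. Define

$$J_{\rm lin}(m)=\mathbb E\Big|\big(1-\tfrac{t_n}t\big)A\,m(\hat y,\hat Q)+\tfrac{t_n}tV_t-V\Big|^2+\mathbb E\,c_m(\hat y,\hat Q,D)+\mathbb E\,c_m(y',Q',D).$$

Let $[p_0]$ be the set of probability measures $\mu$ whose pushforwards satisfy $A_\#\mu=A_\#p_0$ for almost every $A$. These are the priors that produce the same observations as $p_0$.

Call the problem *exceptional* if, for almost every $A$, the rank of $A$ is less than $d$ and $A_\#p_0$ is a possibly degenerate Gaussian. For that case we use the penalty

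$$\rho(m)=\big\|\mathbb E[m(\xi,I)\xi^\top-\xi\, m(\xi,I)^\top]\big\|_F^2,\qquad\xi\text{ uniform on the unit sphere}.$$

**Theorem 3.5 (Main Theorem, linear corruptions).** *Let $p_0$ and the law of $A$ be arbitrary. The minimizers of $J_{\rm lin}+\rho$ over all denoisers, restricted to $\{Q\succ0\}$, are exactly the maps $m_\mu$ with $\mu\in[p_0]$. If the problem is not exceptional, the same holds for $J_{\rm lin}$ alone.*

*In particular, the minimizer on $\{Q\succ0\}$ is unique if and only if $[p_0]=\{p_0\}$. It then satisfies $m(x/t,I/t)=\mathbb E[X_0\mid X_t=x]$ for all $x$ and all $t>0$.*

For $A=I$, this is the conclusion of DDD for every $p_0$, without (A1), (A2) or a growth condition. If $A$ is a single standard Gaussian row, the projections determine the characteristic function, so every $p_0$ is identifiable. One noisy scalar per training example then suffices at the population level.

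**Intuition and Proof Overview.** Information can be acquired along a direction $u$ and then along $v$, or in the other order. A consistent denoiser must be compatible with both orders. Commuting the two evolution equations gives

$$\big(v^\top(\nabla m-\nabla m^\top)u\big)\,\partial_u\partial_vm=0 .$$

So at each point either the curl or the second derivative of $m$ vanishes. This identity is local, which is why no growth condition is needed. In the curl-free case, Widder's theorem produces a prior. The affine case can fit only Gaussian observations.

**The exceptional case.** The penalty cannot always be omitted. Let $p_0=\mathcal N(0,I_2)$ and $A=a^\top$, with $a$ uniform on the circle. Let $C-I$ be nonzero and antisymmetric, and put $m(y,Q)=(C^{-1}+Q)^{-1}y$. Along (3.1), $m(Y_s,Q_s)$ is a constant plus a Wiener integral, so all defects vanish. Since $a^\top Ca=1$, we have $a^\top m(\hat y,\hat Q)=V_t/(1+t)$, which is the optimal prediction. Thus $m\ne m_{p_0}$ minimizes $J_{\rm lin}$, although $p_0$ is identifiable.

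## 4 Discussion and Other Related Work

The coordinates $(y,Q)$ are those of stochastic localization (Eldan, 2013; Montanari, 2023). Zilberstein et al. (2026) and Mammadov et al. (2026) train anisotropic denoisers on clean data to solve inverse problems. The isotropic consistency equation is the score Fokker–Planck equation of Lai et al. (2023), a viscous Burgers system (see Sarkar, 2026).

Our weighted estimate uses the classical convexity method for backward uniqueness with Gaussian weights (Agmon and Nirenberg, 1967; Poon, 1996). Our lower bound uses standard moment matching. An exponent of the form $1-\Theta(1/\log\log(1/\varepsilon))$ also appears in Jung and Gao (2026), who compare two distances between Gaussian mixtures at one noise level.

Theorem 3.1 is compatible with the logarithmic rates of full deconvolution emphasized by Lu, Wu and Yu (2025), because it keeps $t_0>0$ fixed.

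## 5 Conclusions, Limitations and Future Work

The DDD objective is exact and almost linearly stable on bounded denoisers, with no gradient constraint. Consistency across covariances gives exactness without any growth assumption and extends it to linear corruptions.

Our results concern population losses and exact simulation of the sampler. The $o(1)$ terms in Theorem 3.1 depend on $R$, which may grow with the dimension in applications, and the constants $1$ and $2$ do not match. Theorem 3.5 has no rate, and conditioning a network on a full matrix $Q$ is expensive. We do not know whether the isotropic objective $J$ has a unique minimizer when neither (A2) nor any growth condition is imposed.

## A Theoretical Results

### A.1 Preliminaries

Write $\varphi_D$ for the density of $\mathcal N(0,D)$. We use four classical facts.

**(F1) Girsanov.** An SDE with constant nondegenerate noise and locally bounded Borel drift has a weak solution up to explosion. It is unique in law and strong Markov. If it does not explode on a compact time interval, its law there is equivalent to the driftless law.

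**(F2) Parabolic regularity** (Lieberman, 1996, Chapters IV and VII; Krylov, 1980, Chapter 2). Let $b$ be bounded and $D\succ0$. On a cylinder over a ball, the equation $\partial_rf+b\cdot\nabla f+\frac12\mathrm{tr}(D\nabla^2f)=0$ with continuous terminal and lateral data has a solution that is continuous on the closure. It lies in $W^{2,1}_{p,\rm loc}$ for all finite $p$, and Itô's formula applies to it. Interior $W^{2,1}_p$ estimates hold, as do Schauder estimates when $b$ is Hölder.

**(F3) Widder's theorem** (Widder, 1944; Aronson, 1968). A nonnegative solution of $\partial_tp=\frac12\Delta p$ on $\mathbb R^d\times(0,T')$, $T'\le\infty$, equals $\mu*\varphi_{tI}$ for a unique Borel measure $\mu$. If $p$ is continuous up to $t=0$, then $\mu=p(x,0)\,dx$.

**(F4) Backward uniqueness** (Escauriaza et al., 2003). Let $w$ be a smooth vector field on $\mathbb R^d\times[a,b]$ with $|\partial_\tau w+\frac12\Delta w|\le C|w|$, $|w|\le Ce^{C|y|^2}$ and $w(\cdot,a)=0$. Then $w=0$.

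When $F_\mu(y,Q)<\infty$, let $\mu_{y,Q}$ be the probability measure proportional to $e^{y\cdot x-x^\top Qx/2}\mu(dx)$.

**Lemma A.1 (Samplers of posterior means).** *Let $m=m_\mu$ on $\{Q\succ0\}$, and fix $y$, $Q\succeq0$ and $D\succ0$. Then (3.1) has a solution if and only if $F_\mu(y,Q)<\infty$. Every solution satisfies*

$$\mathbb E[C\,m(Y_1,Q+D)]=\int Cx\,\mu_{y,Q}(dx)$$

*for each matrix $C$ such that $Cx$ is $\mu_{y,Q}$-integrable.*

*Proof.* Suppose $F_\mu(y,Q)<\infty$. Take $X\sim\mu_{y,Q}$ and an independent Brownian motion $W$, and set $Y_s=y+sDX+D^{1/2}W_s$. For $s>0$, Bayes' rule shows that $X$ given $\mathcal F^Y_s$ has law $\mu_{Y_s,Q_s}$, with mean $M_s=m(Y_s,Q_s)$. Moreover,

$$sD(X-M_s)=-D^{1/2}\big(W_s-\mathbb E[W_s\mid\mathcal F_s^Y]\big),$$

so $\mathbb E|X-M_s|=O(s^{-1/2})$. The process $B_s=W_s+\int_0^sD^{1/2}(X-M_r)\,dr$ is therefore an $\mathcal F^Y$-martingale, and a Brownian motion by Lévy's theorem. So $Y$ solves (3.1), and the stated identity is the tower property. The density of $Y_1$ is

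$$\varphi_D(z-y)\,F_\mu(z,Q+D)/F_\mu(y,Q). \tag{A.1}$$

For $Q\succ0$ this solution is unique in law by (F1).

Now take any solution from any $(y,Q)$. Applying the positive definite case from time $r>0$ gives, for bounded Borel sets $E$,

$$\mathbb P(Y_1\in E\mid\mathcal F_r)=\frac1{F_\mu(Y_r,Q_r)}\int_E\varphi_{(1-r)D}(z-Y_r)\,F_\mu(z,Q+D)\,dz .$$

As $r\downarrow0$, the left side converges almost surely, and the integral tends to $\nu(E)=\int_E\varphi_D(z-y)F_\mu(z,Q+D)\,dz$. Taking $E$ to be a ball shows that $1/F_\mu(Y_r,Q_r)$ has a bounded limit $\omega$. Hence $\mathbb P(Y_1\in E)=\mathbb E[\omega]\,\nu(E)$ for all bounded $E$, so $\nu$ is finite. Its mass is $F_\mu(y,Q)$ by Tonelli's theorem, and $Y_1$ has density (A.1). ∎

**Lemma A.2 (Consistency implies smoothness).** *Let $u:\mathbb R^d\times(r_-,r_+)\to\mathbb R^d$ be continuous, and consider $dY_r=Du(Y_r,r)\,dr+D^{1/2}dB_r$ with $D\succ0$. Suppose that, for almost every $(y,r,s)$ with $r<s$, the solution from $(y,r)$ survives to time $s$ and $u(y,r)=\mathbb E\,u(Y_s,s)$. Then $u$ is smooth and*

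$$\partial_ru+(\nabla u)Du+\tfrac12\mathrm{tr}(D\nabla^2)u=0 .$$

*Its derivatives obey interior bounds that depend only on local bounds for $|u|$ and on bounds for $D$ and $D^{-1}$.*

*Proof.* Choose $s$ such that the hypothesis holds for almost every $(y,r)$, and start from one such point $(y_0,r_0)$. We can take $r_0$ and $s$ arbitrarily close to $r_-$ and $r_+$.

For $r>r_0$, the law of $Y_r$ is equivalent to Lebesgue measure. The Markov property therefore gives $u(Y_r,r)=\mathbb E[u(Y_s,s)\mid\mathcal F_r]$ for almost every $r$. By continuity and uniform integrability, $u(Y_r,r)$ is a martingale on $[r_0,s]$.

For a ball $\mathcal B$, let $f$ solve the linear problem (F2) on $\mathcal B\times(r_0,s)$, componentwise, with drift $Du$ and boundary data $u$. Apply optional stopping to $f$ and to $u$ at the first exit from the cylinder after time $r$. This gives $f(Y_r,r)=u(Y_r,r)$ almost surely on $\{Y_r\in\mathcal B\}$, so $f=u$.

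The $W^{2,1}_p$ estimate now makes $u$, and hence the drift, Hölder continuous. Iterating the Schauder estimates gives smoothness and the bounds. ∎

### A.2 Learning the Optimal Denoiser without a Gradient Constraint

Put $\tau=1/t$, $\tau_n=1/t_n$, $Y_\tau=\tau x_{1/\tau}$ and $m(y,\tau)=h(y/\tau,1/\tau)$. Then (2.1) becomes

$$dY_\tau=m(Y_\tau,\tau)\,d\tau+dB_\tau .$$

Let $F(y,\tau)=F_{p_0}(y,\tau I)$ and $m^*=\nabla\log F$. The operator $\partial_\tau+\frac12\Delta$ annihilates both $F$ and $Fm^*=\nabla F$. The product rule then gives, for smooth $\tilde m$,

$$\partial_\tau\tilde m+(\nabla\tilde m)m+\tfrac12\Delta\tilde m=0\quad\Longrightarrow\quad(\partial_\tau+\tfrac12\Delta)\big[F(\tilde m-m^*)\big]=-F\,(\nabla\tilde m)(m-m^*). \tag{A.2}$$

**Proof of Proposition 3.2.** By (F1), the hypothesis of Lemma A.2 holds on every sufficiently short interval of times $\tau>1/T$. So (A.2) applies with $\tilde m=m$. On any interval $[\tau_n,b]$, the field $w=F(m-m^*)$ therefore satisfies $|\partial_\tau w+\frac12\Delta w|\le C|w|$.

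By (2.2) and continuity, $w(\cdot,\tau_n)=0$. Maximizing the integrands that define $F$ and $\nabla F$ gives $F+|\nabla F|\le Ce^{C|y|^2}$, and $m$ grows at most linearly. Now (F4) gives $w=0$. ∎

For the rest of this subsection $|X_0|\le R$, so $|m^*|\le R$. Constants $C$ depend only on $R,\delta,t_0,t_n,T$, and $\varepsilon$ is small in terms of these. Set

$$S=\sqrt\ell/(\log\ell)^2,$$

and write $a\lessapprox b$ for $a\le b\exp(C\ell/(\log\ell)^2)$.

Let $\mathbb E^b$ denote expectation for $dY=b\,d\tau+dB$ with $Y_0=0$, so that $\mathbb E^0$ refers to Wiener measure. Let $\Lambda^b_\tau$ be the Girsanov density up to time $\tau$. Itô's formula gives $\Lambda_\tau^{m^*}=F(Y_\tau,\tau)$. For $|b|\le R$ and $|p|\ge1$,

$$\mathbb E^0(\Lambda^b_\tau)^p\le e^{p(p-1)R^2\tau/2}. \tag{A.3}$$

**Lemma A.3 (Changing weights).** *Let $\tau\le S$. Let each of $\Lambda,\Lambda'$ have the form $\Lambda^b_\tau$ or $(\Lambda^b_\tau)^2$, with possibly different drifts bounded by $R$. For any random variable $0\le\xi\le C$,*

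$$\mathbb E^0[\Lambda'\xi]\le e^{3\ell^{3/4}}\,\mathbb E^0[\Lambda\xi]+\varepsilon^2 .$$

*Proof.* Take $q=\ell^{1/4}$. By Cauchy–Schwarz and (A.3), the event $\{\Lambda'>e^{3\ell^{3/4}}\Lambda\}$ contributes at most

$$Ce^{-3\ell}\,\mathbb E^0[(\Lambda')^{1+q}\Lambda^{-q}]\le Ce^{-3\ell+Cq^2S}\le\varepsilon^2 .$$

Its complement contributes at most the first term. ∎

**Lemma A.4 (Weighted estimate).** *Let $m$ and $g$ be Borel vector fields bounded by $R$, let $\bar S\ge S+1$, and put $\tilde m(y,\tau)=\mathbb E^m[g(Y_{\bar S})\mid Y_\tau=y]$. With $\tau=\tau_ne^r$, define*

$$\mathsf W(r)=\mathbb E^0|F(\tilde m-m^*)|^2(Y_\tau,\tau),\qquad\mathsf D(r)=\mathbb E^0|F(m-\tilde m)|^2(Y_\tau,\tau).$$

*Let $K=2R\max(1,2\pi R)$. If $\chi$ is smooth and compactly supported in $\{r:\tau\le S\}$, and $\phi$ is smooth with $\phi''\ge3K^2S^2+1$, then*

$$\int e^{2\phi}\chi^2\,\mathsf W\,dr\le3\int e^{2\phi}\big((\chi')^2\,\mathsf W+K^2S^2\chi^2\,\mathsf D\big)\,dr. \tag{A.4}$$

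*Proof.* Mollify $m$ and $g$. The mollifications are bounded by $R$ and converge almost everywhere. By Girsanov's formula and (A.3), the corresponding functions $\tilde m$ converge pointwise for $\tau<\bar S$. Both sides of (A.4) then converge by dominated convergence. So we may assume that $m$ and $g$ are smooth with bounded derivatives. Then so is $\tilde m$, and it solves the equation on the left of (A.2).

*Gradient bound.* Let $f_\tau=v\cdot\tilde m(\cdot,\tau)$ for a unit vector $v$. The heat semigroup satisfies $\|\nabla P_sf\|_\infty\le s^{-1/2}\|f\|_\infty$ in every dimension. For $\tau<s\le\bar S$, Duhamel's formula reads

$$f_\tau=P_{s-\tau}f_s+\int_\tau^sP_{\sigma-\tau}(m\cdot\nabla f_\sigma)\,d\sigma .$$

Let $\sqrt\beta=\min(1,1/(2\pi R))$ and $H=\sup_{s-\beta\le\tau<s}\sqrt{s-\tau}\,\|\nabla f_\tau\|_\infty$. Since $\int_\tau^s((\sigma-\tau)(s-\sigma))^{-1/2}d\sigma=\pi$, we get $H\le R+\pi R\sqrt\beta\,H$. Thus $H\le2R$. Taking $s=\tau+\beta$ yields $\|\nabla\tilde m\|_{\rm op}\le K$ for $\tau\le S$.

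*Convexity.* Let $w=F(\tilde m-m^*)$, and regard $W(r)=w(\sqrt\tau\,\cdot,\tau)$ as an element of $L^2(\mathcal N(0,I);\mathbb R^d)$. Then $\|W\|^2=\mathsf W$. The operator $\mathcal H=\frac12(-\Delta+z\cdot\nabla)$ is symmetric on this space. Integrations by parts are valid because $w$ and its derivatives grow at most exponentially.

The chain rule gives $W'-\mathcal HW=\tau(\partial_\tau+\frac12\Delta)w$. So (A.2) implies

$$\|W'-\mathcal HW\|\le KS\big(\mathsf W^{1/2}+\mathsf D^{1/2}\big). \tag{A.5}$$

Set $U=e^\phi\chi W$, which has compact support in $r$. Then

$$\int\|U'-(\mathcal H+\phi')U\|^2\,dr\ge-2\int\langle U',(\mathcal H+\phi')U\rangle\,dr=\int\phi''\|U\|^2\,dr .$$

On the other hand, $U'-(\mathcal H+\phi')U=e^\phi(\chi'W+\chi(W'-\mathcal HW))$. By (A.5), its squared norm is at most $3e^{2\phi}\big((\chi')^2\mathsf W+K^2S^2\chi^2(\mathsf W+\mathsf D)\big)$. Subtracting $3K^2S^2\int\|U\|^2dr$ gives (A.4). ∎

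**Proof of Theorem 3.1(a).**

*Step 1: consistency over a long interval.* Let $t_a=(t_n+T)/2$ and $\tau_a=1/t_a$. For some starting time $t_1\in(t_a,T)$, the consistency term conditional on $t=t_1$ is at most $2\varepsilon$. Define $m$ to be $m^*$ for $\tau<1/t_1$, leaving it unchanged afterwards. Then $\mathbb E^m$ describes the sampler started from $p_{t_1}$. Put $M_\tau=m(Y_\tau,\tau)$ and

$$\gamma(\tau,s)=\mathbb E^m\big|M_\tau-\mathbb E^m[M_s\mid\mathcal F_\tau]\big|^2 .$$

Let $\theta=\min(1,\delta\tau_a^2/2)$ and $I_j=[\tau_a+j\theta,\tau_a+(j+1)\theta)$. Let $N=O(S)$ be the least integer with $\tau_a+N\theta\ge S+1$.

If $\tau\in I_j$ and $s\in I_{j+1}$, then $1/\tau-1/s<\delta$. On the corresponding region, the density of $(t',t'')$ is at least $1/(T\delta)$. Changing variables gives

$$\sum_{j<N}\int_{I_j}\int_{I_{j+1}}\gamma(\tau,s)\,ds\,d\tau\le CS^4\varepsilon .$$

Choose $s_j\in I_j$ independently and uniformly. For $\tau\in I_j$ with $j<N$, telescoping and Jensen's inequality give

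$$\gamma(\tau,s_N)\le N\Big(\gamma(\tau,s_{j+1})+\sum_{j<i<N}\gamma(s_i,s_{i+1})\Big).$$

Integrate in $\tau$ and average over the $s_j$. This shows that some $\bar S\in I_N$ satisfies $\int_{\tau_a}^S\gamma(\tau,\bar S)\,d\tau\lessapprox\varepsilon$.

Define $\tilde m,\mathsf W,\mathsf D$ as in Lemma A.4, with $g=m(\cdot,\bar S)$. The Markov property gives $\gamma(\tau,\bar S)=\mathbb E^m|m-\tilde m|^2(Y_\tau,\tau)$. Put $\zeta=1/\ell$ and $L=\log(S/\tau_n)$. Lemma A.3, with weights $\Lambda^m_\tau$ and $F^2$, yields

$$\int_{-2\zeta}^L\mathsf D\,dr\lessapprox\varepsilon. \tag{A.6}$$

*Step 2: the supervised levels.* By (2.2),

$$\int_{t_ne^\zeta}^T\mathbb E|h-h^*|^2(X_t,t)\,dt\le C\varepsilon/\zeta^2\lessapprox\varepsilon. \tag{A.7}$$

Change the weight from $F$ to $F^2$ by Lemma A.3, and combine with (A.6). This gives

$$\int_{-2\zeta}^{-\zeta}\mathsf W\,dr\lessapprox\varepsilon. \tag{A.8}$$

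*Step 3: propagation.* Choose $0\le\chi\le1$ supported in $[-2\zeta,L]$ and equal to $1$ on $[-\zeta,L-1]$, with $|\chi'|\le2\ell$. Set

$$\lambda=\frac{\ell}{L-1}=(2+o(1))\frac{\ell}{\log\ell},\qquad2\phi(r)=-\lambda r+(3K^2S^2+1)r^2 .$$

Since $S^2L^2=O(\ell/(\log\ell)^2)$, on $[-2\zeta,L]$ we have $e^{-\lambda r}\le e^{2\phi}\lessapprox e^{-\lambda r}\le C$.

We bound the right side of (A.4). The $\mathsf D$ term is $\lessapprox\varepsilon$ by (A.6). The $\chi'$ term on $[-2\zeta,-\zeta]$ is $\lessapprox\varepsilon$ by (A.8). On $[L-1,L]$ we have $e^{2\phi}\lessapprox\varepsilon$, and $\mathsf W\le4R^2e^{R^2S}\lessapprox1$ by (A.3). The whole right side is therefore $\lessapprox\varepsilon$.

Let $\kappa=\log(t_n/t_0)$, which is less than $L-1$ for small $\varepsilon$. We obtain

$$\int_{-\zeta}^\kappa(\mathsf W+\mathsf D)\,dr\lessapprox\varepsilon e^{\lambda\kappa}.$$

Now $\mathbb E^0|F(m-m^*)|^2\le2(\mathsf W+\mathsf D)$. Change the weight back from $F^2$ to $F$, use $|dt|=t\,dr$, and add (A.7). The result is $\mathrm{Err}_{t_0}(h)\lessapprox\varepsilon(t_n/t_0)^\lambda$. Since $\kappa>0$ is fixed, the hidden factor is absorbed into the $o(1)$.

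For the uniqueness claim, let $\varepsilon\to0$ and then $t_0\to0$. ∎

**Proof of Theorem 3.1(b).** Let $P_k$ be the Legendre polynomial of degree $k\ge1$, so $|P_k|\le1$ on $[-1,1]$. For $0<a\le1/2$, let $h$ be the posterior mean for the probability measure $\mu=(1+aP_k(x/R))\,p_0$. It is bounded by $R$, conservative and consistent.

Write $F_\mu=F(1+ag)$, where $g$ is the posterior mean of $P_k(X_0/R)$ under $p_0$. Then $m-m^*=a\,\partial_yg/(1+ag)$. Under $\mathbb E^{m^*}$, the process $g(Y_\tau,\tau)$ is a bounded martingale starting at zero. Itô's isometry gives

$$\Psi(\tau):=a^2\,\mathbb E^0[Fg^2](Y_\tau,\tau)=a^2\int_0^\tau\mathbb E^{m^*}(\partial_yg)^2(Y_s,s)\,ds .$$

Consequently,

$$\mathcal E(h)\le C\Psi(\tau_n),\qquad\mathrm{Err}_{t_0}(h)\ge\tfrac49t_0^2\big(\Psi(1/t_0)-\Psi(\tau_n)\big). \tag{A.9}$$

Let $c_j=\mathbb E[X_0^jP_k(X_0/R)]$. Then $c_j=0$ for $j<k$, $|c_j|\le R^j$, and $c_k=(2R)^k(k!)^2/(2k+1)!$. Gaussian integration gives

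$$\Theta_k(\tau):=\mathbb E^0(Fg)^2(Y_\tau,\tau)=\sum_{j\ge k}\frac{c_j^2\tau^j}{j!}.$$

Hence $\log\Theta_k(\tau_n)=-k\log k+O(k)$ and $\Theta_k(1/t_0)\ge(t_n/t_0)^k\,\Theta_k(\tau_n)$.

Take the largest $k$ with $\Theta_k(\tau_n)\ge\varepsilon$, so that $k=(1+o(1))\ell/\log\ell$. Take $a^2=\varepsilon e^{-4\ell^{3/4}}/\Theta_k(\tau_n)$. Applying Lemma A.3 in both directions to $\xi=a^2g^2$ gives

$$\Psi(\tau_n)\le\varepsilon e^{-\ell^{3/4}}+\varepsilon^2=o(\varepsilon),\qquad\Psi(1/t_0)\ge\varepsilon e^{-7\ell^{3/4}}(t_n/t_0)^k-\varepsilon^2 .$$

Since $\ell^{3/4}=o(k)$, the claim follows from (A.9). ∎

### A.3 Consistency across Covariances

**Proof of Theorem 3.4.** We work on $\{Q\succ0\}$. Write $\partial_u$ for the derivative in $y$ along a vector $u$, and $\partial_D$ for the derivative in $Q$ along a symmetric matrix $D$. Let $G=\nabla_ym$ and $\Omega=G-G^\top$. Suppose first that $m$ is covariance-consistent.

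*Step 1: the equations.* For fixed $0<r<s<1$, the linear map $(Q,D)\mapsto(Q+rD,(s-r)D)$ is invertible. By Fubini's theorem, Lemma A.2 therefore applies to $m(y,Q+rD)$, $r\in(0,1)$, for almost every $(Q,D)$ with $0\prec D\prec\delta I$. Its bounds are locally uniform in $(Q,D)$, and $m$ is continuous. By Arzelà–Ascoli, its conclusion extends to all such pairs.

Every positive definite matrix is the midpoint of such a segment for every small $D\succ0$. So all $y$-derivatives of $m$ exist and are locally bounded, hence jointly continuous, and

$$\partial_Dm+GDm+\tfrac12\mathrm{tr}(D\nabla^2)m=0. \tag{A.10}$$

These directions span the symmetric matrices. Thus $m$ is $C^1$, and (A.10) holds for every symmetric $D$ by linearity. Differentiating (A.10) repeatedly shows that $m$ is smooth.

*Step 2: the commutator.* For vectors $u,v$, put $a=u\cdot m$ and $b=v\cdot m$, and define

$$\mathcal L_u=\partial_{uu^\top}+a\,\partial_u+\tfrac12\partial_u^2,\qquad\mathcal L_v=\partial_{vv^\top}+b\,\partial_v+\tfrac12\partial_v^2 .$$

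The product rule gives

$$[\mathcal L_u,\mathcal L_v]=(\mathcal L_ub)\,\partial_v-(\mathcal L_va)\,\partial_u+(\partial_ub-\partial_va)\,\partial_u\partial_v .$$

By (A.10), both operators annihilate every component of $m$, and hence $a$ and $b$. Applying the commutator to $m_i$ leaves

$$(v^\top\Omega u)\,(u^\top\nabla^2m_i\,v)=0\qquad\text{for all }u,v,i .$$

A product of polynomials in $(u,v)$ vanishes identically only if one factor does. So at each $(y,Q)$, either $\Omega=0$ or $\nabla^2m=0$.

*Step 3: the alternative is global.* Fix $Q$. On a connected component of the open set $\{y:\Omega(y,Q)\neq0\}$, the matrix $G$ is constant, so $\Omega$ is a nonzero constant. By continuity the component is also closed, and therefore equals $\mathbb R^d$. Thus $m(\cdot,Q)$ is either curl-free or affine with $\Omega\ne0$.

The second case occurs on the open set $\mathcal O=\{Q:\Omega(0,Q)\ne0\}$. There, (A.10) gives $\partial_DG=-GDG$, and so

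$$\partial_D\Omega=-\Omega DG-G^\top D\Omega .$$

Along a compact segment in $\{Q\succ0\}$ starting in $\mathcal O$, this is a linear ODE with bounded coefficients up to the first exit from $\mathcal O$. A nonzero solution cannot reach zero, so there is no exit. Hence $\mathcal O$ is empty or is the whole cone.

*Step 4: the affine case.* Suppose $\mathcal O$ is the whole cone. Let $a_0=m(y,Q)$, and let $E$ be symmetric with $Q+E\succ0$. By (A.10), the function $f(s)=m(y+sEa_0,Q+sE)$ satisfies $f'=GE(a_0-f)$ and $f(0)=a_0$. It is therefore constant, so

$$m\big(y+E\,m(y,Q),\,Q+E\big)=m(y,Q). \tag{A.11}$$

This says exactly that $\Gamma$ does not depend on $Q$, which proves (ii).

*Step 5: the curl-free case.* Suppose $\Omega\equiv0$. We claim that the one-form

$$\alpha=m\cdot dy-\tfrac12\mathrm{tr}\big((G+mm^\top)\,dQ\big)$$

is closed. Its value on the $y$-direction $u$ is $a$, and its value on the $Q$-direction $uu^\top$ is $-\frac12(\partial_ua+a^2)$. Such directions span the tangent space.

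For two $y$-directions, closedness is the identity $\partial_va=\partial_ub$. Call this common value $c$. For a mixed pair, (A.10) gives

$$\partial_{vv^\top}a=-\tfrac12(\partial_v+2b)c=-\tfrac12\partial_u(\partial_vb+b^2).$$

For two $Q$-directions,

$$\partial_{vv^\top}(\partial_ua+a^2)=-\tfrac12(\partial_u+2a)(\partial_v+2b)c .$$

This is symmetric in $u,v$, because $[\partial_u+2a,\partial_v+2b]=2(\partial_ub-\partial_va)=0$. The claim follows.

The domain is convex, so $\alpha=d\log F$ for some smooth $F>0$. Then $m=\nabla\log F$, and

$$\partial_DF+\tfrac12\mathrm{tr}(D\nabla^2F)=0\qquad\text{for all symmetric }D .$$

It follows that $\varphi_{tI}(x)F(x/t,I/t)$ is a positive solution of the heat equation for $t>0$. By (F3) it equals $\mu*\varphi_{tI}$ for some $\mu\in\mathcal M$. Equivalently, $F(\cdot,\tau I)=F_\mu(\cdot,\tau I)$ for all $\tau>0$.

For general $Q$, choose $\tau$ with $D=\tau I-Q\succ0$. Along the segment $\tau I-sD$, both $F$ and $F_\mu$ are positive solutions of $\partial_sf=\frac12\mathrm{tr}(D\nabla^2f)$ with the same initial values. After a linear change of variables, (F3) shows that they coincide. This proves (i).

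*Converse.* Case (i) is consistent by Lemma A.1. In case (ii), (A.11) gives $m(y,Q+E)-m(y,Q)=-G(Q+E)\,E\,m(y,Q)$, and hence (A.10). Itô's formula then gives

$$dm(Y_s,Q_s)=G(Q_s)D^{1/2}dB_s . \tag{A.12}$$

The integrand is deterministic, so $m(Y_s,Q_s)$ is a martingale. ∎

### A.4 Learning the Optimal Denoiser from Linear Measurements

**Proof of Theorem 3.5.** For fixed $A$ and $t$, define

$$f_\mu(v)=F_\mu\Big(\frac{A^\top v}t,\frac{A^\top A}t\Big)=\int e^{(v\cdot z-|z|^2/2)/t}\,A_\#\mu(dz),\qquad g=t\,\nabla\log f_{p_0}.$$

Thus $g(v)=\mathbb E[AX_0\mid A,V_t=v]$. Apply (2.2) to $AX_0$, conditionally on $A$. It shows that the first term of $J_{\rm lin}$ is a finite constant plus

$$\mathbb E\big[(1-t_n/t)^2\,|A\,m(\hat y,\hat Q)-g(V_t)|^2\big].$$

*Step 1: every $\mu\in[p_0]$ gives a minimizer.* Extend $m_\mu$ to singular $Q$ as follows. For $y$ in the range of $Q$, use the $\mu_{y,Q}$-mean of the orthogonal projection of $x$ onto that range. Elsewhere use zero. The mean exists because the likelihood has Gaussian decay in the projected variable.

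Then $A\,m_\mu(\hat y,\hat Q)=g(V_t)$ almost surely, and both consistency terms vanish by Lemma A.1. The penalty $\rho$ vanishes on smooth gradient fields by the divergence theorem. So all terms attain their lower bounds simultaneously.

Now let $m$ be any minimizer of either objective. By Step 1 it is covariance-consistent, so Theorem 3.4 applies. The matrices $A$ and $\hat Q^{1/2}$ have the same kernel, and $V_t$ has a positive density given $A$. Hence, for almost every $(A,t,D)$ and almost every value $v$ of $V_t$, the sampler from $(\hat y,\hat Q)$ exists and

$$\mathbb E[A\,m(Y_1,\hat Q+D)]=A\,m(\hat y,\hat Q)=g(v). \tag{A.13}$$

Fix such a triple $(A,t,D)$.

*Step 2: case (i).* Suppose $m=m_\mu$ on $\{Q\succ0\}$. By Lemma A.1, $f_\mu$ is finite almost everywhere, and hence everywhere by convexity. So $Ax$ is integrable under each $\mu_{\hat y,\hat Q}$. Lemma A.1 and (A.13) give $\nabla\log f_\mu=\nabla\log f_{p_0}$.

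Therefore $f_\mu=cf_{p_0}$ for some $c\in(0,\infty)$. Uniqueness of Laplace transforms gives $A_\#\mu=c\,A_\#p_0$. Comparing masses shows that $c=\mu(\mathbb R^d)$, which does not depend on $A$. Thus $\mu/c\in[p_0]$ and $m=m_{\mu/c}$.

*Step 3: case (ii).* Here $\rho(m)=\|G(I)-G(I)^\top\|_F^2/d^2>0$, so $m$ does not minimize $J_{\rm lin}+\rho$. It remains to show that if $m$ minimizes $J_{\rm lin}$, the problem is exceptional.

If $A$ had rank $d$, then (A.13) and continuity would give $m(\cdot,\hat Q)=m_{p_0}(\cdot,\hat Q)$, whose Jacobian is symmetric. So $A$ has rank less than $d$.

Let $\Gamma_0=\Gamma-\Gamma$. We claim that

$$a\cdot b\ge0\qquad\text{for all }(a,b)\in\Gamma_0. \tag{A.14}$$

If $a\cdot b<0$, the matrix $Q=I-aa^\top/|a|^2-bb^\top/(a\cdot b)$ is positive definite and satisfies $b+Qa=0$. But every element of $\Gamma_0$ satisfies $a=G(Q)(b+Qa)$. This forces $a=0$, a contradiction.

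Put $M_s=m(Y_s,Q_s)$ for $s>0$. By (A.12) and the integrability of $AM_1$, we have $AM_s=\mathbb E[AM_1\mid\mathcal F_s]$. As $s\downarrow0$, this converges almost surely to an integrable limit $N$, and $\mathbb EN=g(v)$ by (A.13).

The affine space $\Gamma_A=\{(Aa,b):(a,b)\in\Gamma\}$ is closed and contains

$$\big(AM_s,\;Y_s-A^\top AM_s/t-sDM_s\big)$$

for every $s>0$. Since $\int_0^1|M_s|\,ds<\infty$, almost surely $sM_s\to0$ along some sequence $s\downarrow0$. Pass to the limit along this sequence and take expectations. For almost every $v$, this gives

$$(v,g(v))\in\mathcal G:=\big\{(v,z):(z,\,A^\top(v-z)/t)\in\Gamma_A\big\}.$$

The set $\mathcal G$ is an affine space. If $(v,z)$ and $(v,z')$ both lie in it, then some $(a,b)\in\Gamma_0$ has $Aa=z-z'$ and $b=-A^\top Aa/t$. By (A.14), $|Aa|^2\le0$, so $z=z'$. Thus $\mathcal G$ is the graph of an affine map, and the continuous function $g$ is affine.

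By Tweedie's formula, the log-density of $V_t$ given $A$ is then quadratic, so its law is Gaussian. Dividing characteristic functions shows that $A_\#p_0$ is Gaussian. This holds for almost every $A$, so the problem is exceptional.

Finally, $m_\mu$ determines a probability measure $\mu$, again by uniqueness of Laplace transforms. The minimizer on $\{Q\succ0\}$ is therefore unique exactly when $[p_0]=\{p_0\}$. ∎
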